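# From Lattices to Nearest Neighbors: A Short Proof of Universal Approximation by Channel-Out Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

*Wang and JaJa showed that a channel-out network with a single hidden group can approximate any piece-wise continuous function on a compact domain. Their proof builds a convex function inductively over a lattice and then estimates the error cell by cell. We replace it with one explicit formula and a passage to the limit. The candidate activations are chosen so that the open channel identifies the sample point nearest to the input, while the signal it carries is almost equal to 1. The output weights are then just values of the target. No lattice, induction or convexity is needed, and discontinuities require no separate estimate.*

## 1. Introduction

A maxout unit [2] passes on the largest of several affine functions of its input. The channel-out group of Wang and JaJa [11], like the closely related local winner-take-all block [10], also gives each candidate its own outgoing link. The main theorem of [11] says that one such group, followed by a linear output, approximates every piece-wise continuous function in the mean square sense. The proof in the appendix of [11] is the only earlier proof of this statement that we know.

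In this paper we give a simpler proof. The difficulty is that the winning activation plays two roles: it selects the output weight, and it also multiplies that weight. We remove the second role by observing that the winner does not change when all activations $s_i$ are replaced by $1+s_i/k$. For large $k$ the multiplier is nearly 1, and the network becomes a look-up table. The proof of the theorem uses only the expansion of $\|\mathbf{x}-\mathbf{p}\|^2$ and bounded convergence.

## 2. Winner-Take-All vs Channel-Out: Passing an Index vs Passing a Value

In this section we recall the earlier ideas on which the proof rests.

The point nearest to $\mathbf{x}$ among $\mathbf{p}_1,\dots,\mathbf{p}_k$ is the one that maximizes the affine score $2\mathbf{p}_i\cdot\mathbf{x}-\|\mathbf{p}_i\|^2$. This is the classical minimum-distance classifier [8], and its Voronoi cells also appear in the study of maxout units [7]. Counterpropagation networks [4] use a winner-take-all layer as a look-up table. Convergence of the nearest sample point to the input is the starting point of the analysis of Cover and Hart [1]. Maass [6] proved a different universality theorem, for a single soft winner-take-all gate.

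The closest recent arguments are those of Liu et al. [5] for softmax attention and of He et al. [3, Proposition 2.2] for Top-$K$ mixtures of experts. Both locate the nearest grid centers by affine scores and read off the values of a continuous target there. In those models the gate is normalized, so the size of the winning score does not multiply the output. In a channel-out group it does, and the score above may vanish or change sign.

Wang and JaJa [11] handle this multiplier by constructing a positive, convex, piece-wise linear function on a lattice and dividing by one of its values on each cell. We keep their plan of one candidate and one output weight per region, but make the multiplier tend to 1.

## 3. Channel-Out Networks

### 3.1. The model and the targets

A two-layer $\max(\cdot)$ channel-out network with one hidden group has finitely many candidates $a_i(\mathbf{x})=\mathbf{w}_i\cdot\mathbf{x}+b_i$ and output weights $\gamma_i$, for $1\le i\le k$. It computes

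$$F(\mathbf{x})=\sum_{i=1}^{k}\gamma_i\,\mathbf{I}_{\{i=\arg\max_j a_j(\mathbf{x})\}}\,a_i(\mathbf{x}). \tag{1}$$

Ties go to the lowest index. Any other measurable rule that opens one maximal channel would serve equally well.

The biases $b_i$ are suppressed in the notation $\mathbf{Wx}$ of [11], but they enter that construction too, for instance through its constant shift $c>0$. The theorem is false without them. On $(0,1]$ a bias-free network computes some $\alpha x$, and $\int_0^1(1-\alpha x)^2dx\ge 1/4$.

Let $D\subset\mathbb{R}^n$ be nonempty and compact. In [11], a piece-wise continuous function is one made of finitely many continuous segments. The proof there takes this to entail that the function is bounded and that its discontinuities have Lebesgue measure zero. We assume only these two properties, with continuity understood relative to $D$.

### 3.2. Expressive power of one group

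***Theorem:*** *Let $T:D\to\mathbb{R}$ be piece-wise continuous or, more generally, bounded and continuous almost everywhere. For every $\epsilon>0$ there is a network $F$ of the form (1) with $\int_D|T(\mathbf{x})-F(\mathbf{x})|^2d\mathbf{x}<\epsilon$.*

The whole construction is

$$a_i(\mathbf{x})=1+\frac{2\mathbf{p}_i\cdot\mathbf{x}-\|\mathbf{p}_i\|^2}{k},\qquad \gamma_i=T(\mathbf{p}_i),\qquad 1\le i\le k, \tag{2}$$

where $\mathbf{p}_1,\mathbf{p}_2,\dots$ is any dense sequence in $D$ and $k$ is large. The complete verification is in the Appendix.

A broader reading of "piece-wise continuous" might allow unbounded segments, or segments with boundaries of positive measure. The following consequence covers these as well.

***Corollary:*** *The conclusion of the theorem holds for every $T\in L^2(D)$.*

No other measurable target can be approximated, because every network (1) is bounded on $D$.

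### 3.3. What has been simplified

Table 1 compares the two proofs.

| Task | Proof in [11] | Present proof |
|---|---|---|
| Define the candidates | Induction over a lattice, using bounded increasing slopes, then extension by symmetry | Formula (2) |
| Identify the open channel | Check that the glued function is continuous and convex, then write it as a maximum | Expand a square |
| Choose the output weights | Quotients at lattice corners, which must be bounded | Values of $T$ |
| Control the error | Three oscillation bounds per cell | The multiplier is within $4R^2/k$ of 1, where $R=\max_D\lVert\mathbf{x}\rVert$ |
| Handle discontinuities | Count the affected cells and estimate them separately | No separate step; bounded convergence applies |

Table 1: The two proofs of the theorem

## 4. Conclusions

A single channel-out group is universal because it can imitate nearest-neighbor look-up. In the networks (2), the hidden layer does not depend on the target, and the transmitted signal tends to a constant. In the limit, the choice of channel carries all the information about the input. This is an extreme case of the sparse pathway encoding proposed in [11].

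## 5. Acknowledgements

The model and the theorem are due to Wang and JaJa [11]. Nearest-neighbor look-up by affine scores belongs to the works cited in Section 2. The contribution here is to flatten those scores as in (2), which reduces the theorem to that classical idea.

# Appendix

We use the bounded convergence theorem [9, Theorem 1.34]: if uniformly bounded measurable functions on a set of finite measure tend to zero almost everywhere, then their integrals tend to zero. It applies to the functions below, since a network (1) is affine on each of finitely many Borel sets, and a function that is continuous off a null set is Lebesgue measurable.

## Proof of the theorem

***Theorem:*** *Let $T:D\to\mathbb{R}$ be bounded and continuous almost everywhere. For every $\epsilon>0$ there is a network $F$ of the form (1) with $\int_D|T-F|^2d\mathbf{x}<\epsilon$.*

**Proof**

1) Fix a dense sequence $\mathbf{p}_1,\mathbf{p}_2,\dots$ in $D$, and let $F_k$ be the network (2). Its candidates can be rewritten as

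$$a_i(\mathbf{x})=1+\frac{\|\mathbf{x}\|^2-\|\mathbf{x}-\mathbf{p}_i\|^2}{k}.$$

The open channel therefore belongs to a point $\mathbf{q}_k(\mathbf{x})$ nearest to $\mathbf{x}$ among $\mathbf{p}_1,\dots,\mathbf{p}_k$. If $\|\mathbf{x}\|\le R$ on $D$, then both squares lie in $[0,4R^2]$, so

$$F_k(\mathbf{x})=T(\mathbf{q}_k(\mathbf{x}))\,\bigl(1+\theta_k(\mathbf{x})\bigr),\qquad |\theta_k(\mathbf{x})|\le 4R^2/k. \tag{3}$$

2) By density, $\mathbf{q}_k(\mathbf{x})\to\mathbf{x}$ for every $\mathbf{x}\in D$. Hence (3) gives $F_k(\mathbf{x})\to T(\mathbf{x})$ wherever $T$ is continuous, which is almost everywhere. It also gives $|F_k|\le(1+4R^2)\sup_D|T|$. By bounded convergence, $\int_D|T-F_k|^2d\mathbf{x}\to0$. Take $F=F_k$ with $k$ large.

Q.E.D.

## Proof of the corollary

Continuous functions of compact support are dense in $L^2(\mathbb{R}^n)$ [9, Theorem 3.14]. Extending $T$ by zero, we thus find a continuous $S$ on $D$ with $\|T-S\|_{L^2(D)}<\sqrt{\epsilon}/2$. The theorem gives a network $F$ with $\|S-F\|_{L^2(D)}<\sqrt{\epsilon}/2$. By the triangle inequality, $\int_D|T-F|^2d\mathbf{x}<\epsilon$.

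Q.E.D.
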